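# A SHORT PROOF THAT OPTIMAL MICROAGGREGATION IS NP-HARD IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microaggregation protects numerical records by dividing them into groups of at least k and releasing only the group means. Oganian and Domingo-Ferrer proved that minimizing the resulting squared error is NP-hard for k = 3 in every dimension d ≥ 2. We give a shorter proof. It draws an instance of planar three-dimensional matching on the integer grid and puts one, two or three records at each grid point of the drawing. Any grid drawing will do, and one inequality handles groups of all sizes. The result holds even for pairwise distinct records with polynomially bounded integer coordinates. Changing the numbers of records gives the same result for every fixed k ≥ 3, which recovers a theorem of Thaeter and Reischuk.

**Keywords:** Microaggregation, Statistical disclosure control, Sum-of-squares clustering, NP-hardness.

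## 1 Introduction

A statistical office that publishes individual records has to keep them useful without exposing the respondents. Microaggregation does this by replacing each record with the mean of a group of at least k records. The parameter k measures the protection, and the squared error of the replacement measures the information lost.

Formally, a data set X is a list of n records with positions $x_1,\dots,x_n\in\mathbf{Q}^d$. Records at the same position count separately. A *k-partition* P divides the records into any number of groups, each of size at least k. Writing $\bar x_C$ for the mean of a group C, put

$$SSE(C)=\sum_{i\in C}\|x_i-\bar x_C\|^2,\qquad SSE(P)=\sum_{C\in P}SSE(C).\tag{1}$$

Optimal microaggregation asks for a k-partition minimizing SSE(P). Its decision version asks whether some k-partition has SSE(P) at most a given rational threshold.

Oganian and Domingo-Ferrer [8] proved NP-hardness for k = 3 and d ≥ 2. They reduce from planar exact cover, using a construction of Pferschy, Rudolf and Woeginger [9] in which edges become chains of "diamonds" made of 3-4-5 triangles. The chains must be kept apart, and two shapes of diamond must be mixed to correct displacements modulo 8. The analysis invokes a bound on the size of optimal groups and then inspects the groups of four and five points. Thaeter and Reischuk [11] later treated k ≥ 4 by adapting a reduction from Planar 3-SAT to k-means. Related problems about partitioning grid points into triples, namely tromino tiling [7, 4, 6] and Euclidean 3-matching [1], have been proved hard with purpose-built gadgets. We use none of these results.

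### 1.1 Our contribution

We give a simpler proof of the theorem of [8]. It rests on two classical results of the same kind as those used there: the theorem of Dyer and Frieze [2], and the fact that planar graphs of small degree can be drawn on a grid.

The outline of the reduction is that of [9, 8]: one record per element, three per triple, and a chain with two states along each edge. Our change is to collapse each triple's triangle, and the shared side of each diamond, to a single position. This has two effects.

- A chain can follow any grid path, whatever its length and bends. There is nothing to route, space out or adjust.
- The only geometry left is a parity observation. It yields one inequality valid for all groups, so we need neither a bound on group sizes nor a list of configurations.

A small perturbation makes the records distinct at the end. Coincident, or weighted, points are a familiar device from hardness proofs for planar k-means [5, 13]. We describe the states of the chains by edge orientations, as in [4, 6].

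### 1.2 Plan of this paper

Section 2 states the drawing result and a standard identity. Section 3 proves the theorem for k = 3 and then extends it to larger k. Section 4 sums up.

## 2 Background

**Definition 1**
A *grid drawing* of a graph maps the vertices to distinct points of $\mathbf{Z}^2$ and each edge to a simple path along the grid lines between its ends. No path passes through another vertex, and two paths meet only at a common end.

**Proposition 1 (Valiant [12]; see also Tamassia [10])**
Given a planar graph of maximum degree at most 4, one can compute in polynomial time a grid drawing whose coordinates are nonnegative and bounded by a polynomial in the number of vertices.

**Proposition 2 (Edwards/Cavalli-Sforza [3])**
For a group C of m records,

$$m\cdot SSE(C)=\sum_{\{i,j\}\subseteq C}\|x_i-x_j\|^2.\tag{2}$$

*Proof:* Translate so that $\bar x_C=0$. The sum over ordered pairs is then $2m\sum_i\|x_i\|^2-2\|\sum_i x_i\|^2=2m\cdot SSE(C)$. QED

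## 3 Main result

**Theorem 1**
For k = 3 and every fixed d ≥ 2, optimal microaggregation is NP-hard. This holds even if the records are pairwise distinct and have integer coordinates bounded by a polynomial in n.

*Proof:*
Appending zero coordinates changes no cost, so it suffices to treat d = 2. We reduce from the following problem, which Dyer and Frieze [2] proved NP-complete.

PLANAR THREE-DIMENSIONAL MATCHING

*Instance:* Disjoint sets $Q_1,Q_2,Q_3$ of q ≥ 1 *elements* each, and a set of *triples* $T\subseteq Q_1\times Q_2\times Q_3$. Each element lies in two or three triples, and the graph G joining each triple to its three elements is planar.

*Question:* Is there a set $T'\subseteq T$ such that each element lies in exactly one triple of T′?

Compute a grid drawing of G and double all coordinates. Call a point of the drawing a *node* if both its coordinates are even integers. The nodes are the triples, the elements and the *inner nodes* of the paths. They cut the paths into segments of length 2, which we call *links*. The data set X consists of

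- three records at each triple,
- one record at every other node,
- two records at the midpoint of each link.

Along a path from a triple to an element, the numbers of records therefore read 3, 2, 1, 2, 1, …, 2, 1. Let L be the number of links, and set the threshold to B = 2L/3. The construction takes polynomial time.

Call a group *tight* if it consists of

(a) the three records at a triple, or

(b) the two midpoint records of a link and one record at an end of that link.

**Claim (i).** *Every 3-partition P has SSE(P) ≥ B, with equality if and only if all its groups are tight.*

Any two records i, j at different positions satisfy

$$\|x_i-x_j\|^2\ \ge\ \text{the number of midpoint records among } i,j.\tag{3}$$

Indeed, the left side is a positive integer. It is even when both are midpoint records, because every midpoint has odd coordinate sum.

Let C be a group of m ≥ 3 records, b of which are midpoint records. Each of these b records differs in position from at least m − 2 members of C. Summing (3) over the pairs at different positions and using (2) gives

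$$SSE(C)\ \ge\ \frac{b(m-2)}{m}\ \ge\ \frac b3.\tag{4}$$

Tight groups have SSE(C) = b/3, the common value being 0 for type (a) and 2/3 for type (b). Conversely, suppose SSE(C) = b/3. If b = 0, all records of C coincide, so C has type (a). If b > 0, equality in (4) forces m = 3 and forces C to contain both records of every midpoint it meets. So C consists of the two records of one midpoint and a record at a node, at some distance r. Then $2r^2/3=SSE(C)=2/3$, so r = 1. The only nodes at distance 1 from a midpoint are the ends of its link, so C has type (b).

There are 2L midpoint records in all, so summing (4) over the groups proves the claim.

**Claim (ii).** *X can be partitioned into tight groups if and only if the matching instance has a solution.*

Given such a partition, direct each link towards the end that supplies the third record of its group. The records at a triple either stay together or go to three different links. The record at any other node goes to exactly one link. Hence

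(∗) every triple has in-degree 0 or 3, and every other node has in-degree 1.

Conversely, any orientation of the links satisfying (∗) gives a partition into tight groups: each link takes a record from its head, and each triple of in-degree 0 forms a group of type (a).

An inner node has in-degree 1 exactly when its two links point the same way along the path. So an orientation satisfying (∗) at the triples and inner nodes amounts to a choice of a set $T'\subseteq T$: the three paths at a triple lead away from it if it is in T′, and towards it otherwise. The in-degree of an element is then the number of triples of T′ containing it. Thus (∗) also holds at the elements exactly when T′ is a solution. This proves the claim.

By (i) and (ii), a 3-partition with SSE(P) ≤ B exists if and only if the instance has a solution. This proves NP-hardness.

**Making the records distinct.** By (2), the difference SSE(C) − b/3 is a multiple of 1/(3m), so it is at least $1/n^2$ when it is not zero. The optimum is therefore B if the instance has a solution, and at least $B+1/n^2$ otherwise.

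Let W be the largest coordinate in X, put $M=3(2W+1)n^4$, and move the i-th record by (i/M, 0). The positions become distinct, since their first coordinates have different fractional parts. Each squared distance changes by at most (2W+1)n/M. By (2), the cost of any partition changes by at most n times this, which is $1/(3n^2)$. So the threshold $B+1/(2n^2)$ separates the two cases. Finally, multiply all coordinates by M and the threshold by $M^2$. The coordinates are now integers, and they are polynomially bounded in n by Proposition 1. QED

The same drawing serves for larger k. Only here do we use the division of the elements into three classes.

**Theorem 2**
Theorem 1 holds with any fixed k ≥ 3 in place of k = 3.

*Proof:*
Write $k=a_1+a_2+a_3$ with $a_1=\lfloor k/3\rfloor$ and $a_2,a_3\in\{\lfloor k/3\rfloor,\lceil k/3\rceil\}$. Then $1\le a_c\le k/2$ for each c, and $a_1<k/2$. Give *colour* c to the elements of $Q_c$ and to the links and inner nodes of the paths ending in $Q_c$. Each triple meets one link of each colour.

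Place k records at each triple, $a_c$ at each node of colour c, and $k-a_c$ at the midpoint of each link of colour c. Give each midpoint record of colour c the *price* $a_c/k$, and all other records price 0. Let B be the total price.

For a group C of m ≥ k records, the argument for (4) gives

$$SSE(C)\ \ge\ \sum\frac{m-(k-a_c)}{m}\ \ge\ \sum\frac{a_c}{k}\ =\ \mathrm{price}(C),\tag{5}$$

where the sums run over the midpoint records of C, and c is the colour of the record. So every k-partition costs at least B.

Suppose SSE(C) = price(C). If C has no midpoint record, all its records coincide. Otherwise m = k, the group contains all records of every midpoint it meets, and (3) is an equality for all its pairs at different positions. The last condition puts all its node records at one node, at distance 1 from its midpoints. Since each midpoint carries at least k/2 records, C consists of

(a) the k records at a triple, or

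(b) the midpoint records of a link of colour c and $a_c$ records at one end of it, or

(c) the midpoint records of two links, each carrying exactly k/2 of them.

Types (a) and (b) do attain equality. Type (c) never involves a link of colour 1.

If the instance has a solution, take an orientation satisfying (∗). Let each link of colour c take $a_c$ records from its head, and let each triple of in-degree 0 form a group. As $a_1+a_2+a_3=k$, this is a k-partition, and its cost is B.

Conversely, take a k-partition of cost B, and direct the links in its groups of type (b) as before. A node of colour c gives all its records to one link. A triple either forms a group of type (a) or needs all three of its links to use up its k records. So the directed links satisfy (∗), and it remains to check that every link is directed.

Let s triples have in-degree 3, and let $N_c$ be the number of inner nodes of colour c. The |T| paths of colour c contain $N_c+|T|$ links. Counting heads shows that $N_c+q+s$ of them are directed. The number left undirected is |T| − q − s, which does not depend on c. It is zero for c = 1, hence for every c. The orientation now gives a solution as in Claim (ii).

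Finally, SSE(C) − price(C) is a multiple of 1/(km), and $km\le n^2$. The last step of the proof of Theorem 1 therefore applies unchanged. QED

## 4 Conclusions

For every fixed k ≥ 3 and d ≥ 2, optimal microaggregation has no polynomial-time exact algorithm unless P = NP, even on distinct records with polynomially bounded integer coordinates. The hard instances are read directly from a grid drawing, and the parity observation (3) is the only geometry needed to analyse them. The argument does not address k = 2 or d = 1.

## References

[1] J.-M. Díaz-Báñez, R. Fabila-Monroy, J.-M. Higes-López, N. Marín, M.-A. Pérez-Cutiño and P. Pérez-Lantero, "The Euclidean k-matching problem is NP-hard", arXiv:2502.15660, 2025.

[2] M.E. Dyer and A.M. Frieze, "Planar 3DM is NP-complete", *Journal of Algorithms*, vol. 7, pp. 174-184, 1986.

[3] A.W.F. Edwards and L.L. Cavalli-Sforza, "A method for cluster analysis", *Biometrics*, vol. 21, pp. 362-375, 1965.

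[4] T. Horiyama, T. Ito, K. Nakatsuka, A. Suzuki and R. Uehara, "Complexity of tiling a polygon with trominoes or bars", *Discrete & Computational Geometry*, vol. 58, pp. 686-704, 2017.

[5] M. Mahajan, P. Nimbhorkar and K. Varadarajan, "The planar k-means problem is NP-hard", *Theoretical Computer Science*, vol. 442, pp. 13-21, 2012.

[6] MIT Hardness Group, Z. Abel, E.D. Demaine, J. Diomidova, J. Li and Z. Zhou, "Planar graph orientation frameworks, applied to KPlumber and polyomino tiling", arXiv:2603.03488, 2026.

[7] C. Moore and J.M. Robson, "Hard tiling problems with simple tiles", *Discrete & Computational Geometry*, vol. 26, pp. 573-590, 2001.

[8] A. Oganian and J. Domingo-Ferrer, "On the complexity of optimal microaggregation for statistical disclosure control", *Statistical Journal of the United Nations Economic Commission for Europe*, vol. 18, pp. 345-353, 2001.

[9] U. Pferschy, R. Rudolf and G.J. Woeginger, "Some geometric clustering problems", *Nordic Journal of Computing*, vol. 1, pp. 246-263, 1994.

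[10] R. Tamassia, "On embedding a graph in the grid with the minimum number of bends", *SIAM Journal on Computing*, vol. 16, pp. 421-444, 1987.

[11] F. Thaeter and R. Reischuk, "Hardness of k-anonymous microaggregation", *Discrete Applied Mathematics*, vol. 303, pp. 149-158, 2021.

[12] L.G. Valiant, "Universality considerations in VLSI circuits", *IEEE Transactions on Computers*, vol. C-30, pp. 135-140, 1981.

[13] A. Vattani, "The hardness of k-means clustering in the plane", manuscript, 2009.
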